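# High Dimensional Principal Component Scores and Identification of the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size $n$ is fixed and the dimension grows, a plot of normalized principal component scores is a randomly distorted copy of the population scores plot. We ask whether this distortion hides anything about the population. With $m$ strongly separated spikes and a regular population, it hides nothing. The law of the plot of $m+2$ observations determines the joint distribution of the $m$ population scores among all positive analytic densities with exponential decay. For centred data, $m+5$ observations suffice. For normal mixtures with a common component covariance, the exact thresholds are $m+1$ without centring and $m+2$ with it. Without any smoothness, the uncentred plot of $3m$ observations determines all moments. Separation of the spikes is essential: if two spikes have a fixed ratio, then no sample size suffices, even to count the components of a normal mixture.

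**Keywords:** Principal Component Analysis; High Dimension; Low Sample Size; Identifiability; Maximal Invariant; Spike Model.

## 1. Introduction

A scores plot is drawn in order to learn about a population. Figure 1 of Shen et al. (2012) is a good example: three clusters appear in the first two scores of some sequencing curves, and one of them is traced to a deleted exon. Those authors also found that, for a fixed sample size, the axes of such a plot carry random errors of scale that do not vanish as the dimension grows. Can two different populations then produce the same plots, with the same probabilities?

The answer depends on the eigenvalues. Section 3.3 constructs two distributions for the first two standardized scores, one a ring of 22 tight clusters and the other a ring of 24. If the first eigenvalue is just under three times the second, their plots of ten observations have exactly the same law, in every dimension. Yet if the ratio of the eigenvalues diverges, as in the model of Shen et al. (2012), the limiting laws differ already for plots of three observations.

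We work with the high dimension, low sample size asymptotics of Hall et al. (2005) and Jung & Marron (2009). For spikes proportional to the dimension, Hellton & Thoresen (2017) and Jung (2022) showed that the sample scores are scaled and rotated population scores. Yata & Aoshima (2015) treated mixtures, and Gurdogan & Shkolnik (2026) proved limits on recovering the alignment of sample and population eigenvectors. These papers concern the latent quantities of one sample, rather than the distribution behind it.

Our question is closer to the classical problem of reconstructing a distribution from the law of a maximal invariant (Kagan et al., 1973, Ch. 13). Location and scale on the line were studied by Prokhorov (1965), who used six observations, and by Zinger & Kagan (1977). Small (1983) used the invariants of all sample sizes together. The multivariate results known to us concern other groups, such as compact groups and plane motions (Rukhin, 1976), or special families, such as normal and spherical laws (Prokhorov & Savitskii, 2021).

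Here we show that the limiting scores plot is the maximal invariant of the triangular group, and we prove reconstruction theorems for that group in every dimension. The distortion has $m(m+1)/2$ unknown parameters, drawn afresh for each sample, and $m$ observations are needed merely to draw $m$ axes. Our main result is that two more observations identify the population within a dense nonparametric class. The proof reads a few observations in a coordinate frame built from the others, and then removes the random frame through the triangular structure of Taylor expansions.

## 2. Notations and Assumptions

Let $X_1,\ldots,X_n$ be independent copies of a $d$-dimensional vector with mean zero. Its covariance matrix has eigenvalues $\lambda_1\geq\cdots\geq\lambda_d>0$ and orthonormal eigenvectors $u_1,\ldots,u_d$. With $X=[X_1,\ldots,X_n]$, the normalized population score vectors are
$$S_j=(S_{1,j},\ldots,S_{n,j})^T=\lambda_j^{-1/2}X^Tu_j .$$

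Fix $m$, and write $z_i=(S_{i,1},\ldots,S_{i,m})^T$. We assume that the law $F$ of $z_i$ does not depend on $d$, and call it the *population*. It belongs to the class $\mathcal F$ of laws on $\mathbb R^m$ with mean zero, identity covariance and no mass on any affine hyperplane. The scores of an observation need not be normal or independent.

Let $\hat\lambda_j$ and $\hat u_j$ be the eigenvalues and eigenvectors of $n^{-1}XX^T$, with the usual sign convention $\hat u_j^Tu_j\geq0$. The normalized sample score vectors are
$$\hat S_j=\hat\lambda_j^{-1/2}X^T\hat u_j .$$
This is the *uncentred* case, used by Shen et al. (2012). In the *centred* case, $X$ is replaced by $XJ$ in the sample quantities, where $J=I-n^{-1}11^T$. We put $J=I$ in the uncentred case, and always assume that $J$ has rank at least $m$.

The spikes are called *separated* if, as $d\to\infty$,
$$\lambda_1\gg\cdots\gg\lambda_m\gg\sum_{k>m}\lambda_k, \tag{1}$$
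where $a\gg b$ stands for $b/a\to0$. This includes the fixed sample size model of Shen et al. (2012).

Finally, let $Z=[S_1,\ldots,S_m]$. Almost surely there is a unique Gram–Schmidt factorization
$$JZ=QT, \tag{2}$$
where $Q=[q_1,\ldots,q_m]$ has orthonormal columns and $T$ is upper triangular with positive diagonal.

## 3. Identification Properties of Principal Component Scores

Section 3.1 finds the limiting plot, Section 3.2 shows that its law determines the population, and Section 3.3 shows why the assumptions on spikes and tails are needed.

### 3.1. High Dimension, Low Sample Size Limit

**Theorem 1.** *Under (1), for fixed $n$ and as $d\to\infty$, $n^{-1/2}[\hat S_1,\ldots,\hat S_m]\to Q$ in probability. Also $\hat u_j^Tu_j\to1$ in probability for $j\leq m$.*

*Remark 1.* For uncentred normal data, this gives $\hat S_{i,1}/S_{i,1}\to n^{1/2}/T_{11}$, which is the factor $(n/\chi_n^2)^{1/2}$ of Shen et al. (2012). For later axes their Theorem 1 needs a correction, because sample score vectors are orthogonal and population score vectors are not. For instance,
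$$\frac{\hat S_{i,2}}{S_{i,2}}\to\frac{n^{1/2}}{T_{22}}\left(1-\frac{T_{12}}{T_{11}}\frac{S_{i,1}}{S_{i,2}}\right),$$
which depends on $i$. The plot is sheared as well as rescaled.

### 3.2. Separated Spike Analysis

We say that the plot *identifies* a class of populations if distinct members of the class give distinct laws of $Q$. The population is then determined by the long-run frequencies of the plots from independent studies of size $n$. We make no claim about rates of estimation.

Let $\mathcal A$ consist of the laws in $\mathcal F$ with a density $f$ such that, for some $C>0$ and all multi-indices $\gamma$,
$$|\partial^\gamma f(z)|\leq C^{|\gamma|+1}\,\gamma!\,e^{-\|z\|/C}. \tag{3}$$
Condition (3) holds for all finite mixtures of nondegenerate normals. It also holds for any law with an exponential moment after an arbitrarily small nondegenerate normal error is added. Hence $\mathcal A$ is weakly dense in $\mathcal F$.

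**Theorem 2.** *If $n\geq m+2$, the uncentred plot identifies $\{F\in\mathcal A:f(0)>0\}$. If $n\geq m+5$, the centred plot identifies $\mathcal A$.*

The standard model for clusters admits an exact answer. Let $\mathcal M$ consist of the finite normal mixtures in $\mathcal F$ whose components share a nonsingular covariance matrix. Neither this matrix nor the number of components is assumed known.

**Theorem 3.** *The uncentred plot identifies $\mathcal M$ if and only if $n\geq m+1$. The centred plot identifies $\mathcal M$ if and only if $n\geq m+2$.*

*Remark 2.* Members of $\mathcal M$ lie in $\mathcal A$ and have positive densities. So the bound $m+2$ in Theorem 2 is within one observation of the best possible, and $m+5$ is within three. For $m=1$ the bound $m+2$ is exact. Mix $N(0,1)$ and $N(0,4)$ with weights $(1/3,2/3)$ or $(2/3,1/3)$, and standardize. The two laws have different kurtoses. But the law of the direction of two observations depends only on the law of the ratio of their component variances, which is the same in both cases. We do not know whether $m+1$ observations suffice in Theorem 2 when $m\geq2$.

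Smoothness can be dropped at the price of three observations per axis. The next result covers, for example, populations concentrated on curves.

**Theorem 4.** *Let $n\geq3m$ in the uncentred case, or $n\geq3m+3$ in the centred case. Suppose that $F,G\in\mathcal F$ give the same law of $Q$ and that all moments of $F$ are finite. Then $G$ has the same moments as $F$. In particular, $G=F$ whenever $F$ is determined by its moments, as it is when $E_F\,e^{c\|z\|}<\infty$ for some $c>0$.*

*Remark 3.* Since the eigenvectors are consistent, plots from different studies can be given a common orientation by comparing their loadings. Even if the orientation of every axis is discarded, the uncentred case of Theorem 4 holds for $n\geq2m^2+2m-1$, up to changes of sign in the coordinates of $G$. This is proved in the Appendix.

### 3.3. Comparable Spike and Heavy Tail Analysis

The sample sizes in Section 3.2 do not depend on the complexity of the population. No such bound exists when two spikes are comparable, or when the tails are slightly heavier than exponential.

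**Theorem 5.** *Fix $m\geq2$ and any $n$. The following hold with or without centring.*

*(a) Let $1\leq j<m$ and $\rho>1$. There are $F,G\in\mathcal M$, with different numbers of components, that have the following property. Suppose that $\lambda_j=\rho\lambda_{j+1}$, and that the scores after the first $m$ are independent standard normal variables, independent of the first $m$. Then, for every $d$, the joint law of the sample eigenvalues and $\hat S_1,\ldots,\hat S_m$ is the same under $F$ and $G$.*

*(b) Let $0<\kappa<1$. There are distinct $F,G\in\mathcal F$, both with $E\exp(\|z\|^\kappa)<\infty$, that give the same law of $Q$.*

*Remark 4.* Comparable spikes make the plot lose a rotation, whereas separated spikes make it lose scales and shears. A rotation can conceal the phase of a fine periodic pattern. A shear can do so only for a pattern that extends far into the tails. Both constructions adapt an idea from the theory of higher-order autocorrelations (Chazan & Weiss, 1970; Yellott & Iverson, 1992).

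## Appendix

We begin with three lemmas. The first is a version of the lemma of Kotlarski (1967). Products and ratios of vectors are taken coordinatewise.

**Lemma 1.** *Let $\delta_1,\delta_2,\delta_3$ be independent random vectors in $(0,\infty)^k$ with finite means.*

*(i) The law of $(\delta_1/\delta_3,\delta_2/\delta_3)$ determines that of $\delta_1$, up to multiplication by a constant vector.*

*(ii) Let $(V,R)$ be independent of $\delta_1$, with $R\in(0,\infty)^k$. The laws of $\delta_1$ and $(V,R/\delta_1)$ determine that of $(V,R)$.*

*Proof.* Let $\phi_l(t)=E\exp(\mathrm it^T\log\delta_l)$. In each variable $t_j$, with the others real, $\phi_l$ is holomorphic in $-1<\operatorname{Im}t_j<0$ and continuous up to the real axis. By the reflection principle, applied one coordinate at a time, a linear combination of such functions that vanishes on an open set vanishes everywhere.

In particular, $\phi_1\neq0$ on a dense set. For bounded $\psi$, we can therefore recover $E\{\psi(V)\exp(\mathrm it^T\log R)\}$ from its product with $\phi_1(-t)$. This proves (ii).

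For (i), take a second triple with the same law of ratios, and put $r_l=\tilde\phi_l/\phi_l$ near zero. Then $r_1(s)r_2(t)r_3(-s-t)=1$. Setting $s=0$ or $t=0$ gives $r_1=r_2$, and then $r_1(s+t)=r_1(s)r_1(t)$. Since $r_1(-t)=\overline{r_1(t)}$, we have $r_1(t)=\exp(\mathrm ic^Tt)$ near zero, with $c$ real. The identity $\tilde\phi_1(t)=\exp(\mathrm ic^Tt)\phi_1(t)$ extends to all $t$ by the first paragraph. $\square$

For multi-indices, write $\gamma\prec\alpha$ if $\gamma_j<\alpha_j$ at the last coordinate where they differ. This is a well-ordering, and it is compatible with addition.

**Lemma 2.** *Let $L$ be a random lower triangular matrix with positive diagonal. Let $D>0$ be a random variable with $E(D\|L\|^k)<\infty$ for all $k\geq0$. Let $\Gamma$ be real analytic, with $\Gamma$ and each of its derivatives bounded. If $E\{D\,\Gamma(Lv)\}=0$ for all $v$, then $\Gamma=0$.*

*Proof.* Otherwise the Taylor series of $\Gamma$ at zero has a nonzero homogeneous part $\Gamma_k$. Differentiation under the expectation gives $E\{D\,\Gamma_k(Lv)\}=0$. Now $(Lv)^\alpha$ equals $v^\alpha\prod_jL_{jj}^{\alpha_j}$ plus multiples of $v^\gamma$ with $\gamma\prec\alpha$. Let $cv^\alpha$ be the largest term of $\Gamma_k$ in this order. The coefficient of $v^\alpha$ in $E\{D\,\Gamma_k(Lv)\}$ is then $cE(D\prod_jL_{jj}^{\alpha_j})\neq0$, a contradiction. $\square$

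**Lemma 3.** *In dimension at least two, the laws of $W/\|W\|$, for $W\sim N(\mu,I)$ and finitely many distinct $\mu$, are linearly independent.*

*Proof.* Projection onto a plane in which the means remain distinct reduces the claim to dimension two. There the angle $\theta$ of $W$ satisfies
$$Ee^{\mathrm il\theta}=e^{\mathrm il\arg\mu}\,e^{-\|\mu\|^2/2}\,\omega_l(\|\mu\|),\qquad \omega_l(s)=\int_0^\infty re^{-r^2/2}I_l(rs)\,dr,$$
where $I_l$ is the modified Bessel function. Its power series gives $0\leq\omega_l(s)\leq(s/R)^l\omega_l(R)$ for $0\leq s\leq R$.

Take a linear relation with nonzero coefficients $c_\mu$, and let $R$ be the largest $\|\mu\|$ in it. Necessarily $R>0$. Dividing by $\omega_l(R)$ shows that $\sum_{\|\mu\|=R}c_\mu e^{\mathrm il\arg\mu}\to0$ as $l\to\infty$. But the Cesàro mean of its squared modulus tends to $\sum_{\|\mu\|=R}c_\mu^2>0$. $\square$

A *triangular map* is a map $z\mapsto Hz$, with $H$ lower triangular and having positive diagonal. Applying one to all observations leaves $Q$ unchanged. Conversely, by (2), every statistic that is invariant under triangular maps, and also under translations in the centred case, is a function of $Q$.

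In the proofs of identification, $F$ and $G$ give the same law of $Q$, and a quantity is called *common* if it is the same for both. It suffices to show that $F$ and $G$ differ by a triangular map. Their covariances then give $HH^T=I$, and so $H=I$.

*Proof of Theorem 1.* The vectors $\hat v_j=n^{-1/2}\hat S_j$ are unit eigenvectors of $\sum_k\lambda_kJS_kS_k^TJ$, with eigenvalues $n\hat\lambda_j$. Fix $j\leq m$. The sum over $k\leq j$ has rank $j$. Its smallest positive eigenvalue is at least $\lambda_j$ times the squared smallest singular value of $JZ$, whose law does not depend on $d$. The sum over $k>j$ has expected trace $o(\lambda_j)$, by (1).

The sine theorem of Davis & Kahan (1970) now gives $\sum_{k\leq j}\hat v_k\hat v_k^T\to\sum_{k\leq j}q_kq_k^T$ in probability. Taking differences gives $\hat v_j\hat v_j^T\to q_jq_j^T$. Next,
$$\lambda_j^{1/2}S_j^T\hat v_j=(n\hat\lambda_j)^{1/2}u_j^T\hat u_j\geq0,\qquad S_j^Tq_j=T_{jj}>0,$$
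so $\hat v_j\to q_j$. The min–max principle, on the orthogonal complement of $q_1,\ldots,q_{j-1}$, gives $n\hat\lambda_j\leq\lambda_j\{T_{jj}^2+o_p(1)\}$. The last display then yields $u_j^T\hat u_j\to1$. $\square$

*Proof of Theorem 2.* We use induction on $m$. Put $p=m-1$ and write $z=(x,y)\in\mathbb R^p\times\mathbb R$. The first $p$ columns of $Q$ depend only on the $x$'s, whose laws satisfy the hypotheses in dimension $p$. So the law of $x$ is common. When $m=1$, $x$ is absent and the argument below applies with $D=1$.

Let $f_k(x)=\int y^kf(x,y)\,dy$. By (3), $\sup|\partial^\gamma f_k|\leq C_k^{|\gamma|+1}\gamma!$. Bounds of this form pass to products and to integrable averages of translates. Hence the functions to which Lemma 2 is applied below satisfy its hypotheses. Condition (3) is also preserved by invertible linear maps. We shall show that, after triangular maps of $F$ and $G$, every $f_k$ is common.

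*Step 1: a frame built from the data.* In the uncentred case, take $z_1,\ldots,z_p$ as base vectors. In the centred case, take $z_2-z_1,\ldots,z_{p+1}-z_1$. Let the $p\times p$ matrix $B$ have their $x$ parts as rows, and let $b$ be the vector of their $y$ parts. Write $B=OL^T$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Put
$$\eta=O^Tb,\qquad D=(\det L)^3,\qquad \pi(v,e)=(Lv,\ \eta^Tv+e).$$
The law of $L$ is common, and $L$ and $\eta$ have all moments.

Every $w\in\mathbb R^m$ equals $\pi(v,e)$ for unique coordinates $(v,e)$. Apply a triangular map $(x,y)\mapsto(H_0x,\,ty+c^Tx)$ to $w$ and to the base vectors. Then $L$ becomes $H_0L$ and $\eta$ becomes $t\eta+L^Tc$, so $(v,e)$ becomes $(v,te)$.

Denote the unused observations by $z_1',z_2',\ldots$. There are at least three in the uncentred case and five in the centred case. Define, respectively,
$$(w_1,w_2,w_3)=(z_1',z_2',z_3'),\qquad (w_1,w_2,w_3)=(z_1'-z_3',\ z_2'-z_3',\ z_4'-z_5').$$
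Let $z^*=(x^*,y^*)$ be zero in the uncentred case, and an independent draw from the population in the centred case. Put
$$a(w)=Ef(z^*+w),\qquad A(w_1,w_2)=E\{f(z^*+w_1)f(z^*+w_2)\}.$$
In both cases $a(0)>0$. The coordinates $v=(v_1,v_2,v_3)$ and $e=(e_1,e_2,e_3)$ of $w_1,w_2,w_3$ have joint density
$$h(v,e)=E\big[D\,A\{\pi(v_1,e_1),\pi(v_2,e_2)\}\,a\{\pi(v_3,e_3)\}\big].$$

The statistic $(v,e/\|e\|)$ is invariant. Thus, for each bounded Borel function $\psi$ on the sphere,
$$\int\psi(e/\|e\|)\,h(v,e)\,de\quad\text{is common} \tag{A1}$$
for almost every $v$. For a fixed base, the product $A\,a$ in $h$, viewed as an element of $L^1(de)$, is bounded in norm and continuous in $v$, by Scheffé's lemma. Dominated convergence makes the integral in (A1) continuous in $v$. Hence (A1) holds for every $v$.

*Step 2: the scale.* In the uncentred case, $h(0,e)=E(D)\prod_la(0,e_l)$. In the centred case, temporarily use the vectors $z_1'-z_2'$, $z_3'-z_4'$ and $z_5'-z_1$. The argument for (A1) applies to these too, and their density at $v=0$ is
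$$a(0,e_1)\,a(0,e_2)\,E\big[Df\{z_1+(0,e_3)\}\big].$$
In either case the density is proportional to that of three independent variables with finite means.

By Lemma 1(i), the laws of $|e_1|$ under $F$ and $G$ agree up to scale. Rescale $y$ under $G$ so that they agree. The mass $\int a(0,y)\,dy$ depends only on the law of $x$. So $a(0,y)+a(0,-y)$ is now common, and in particular $a(0)$ is common.

Return to the vectors of Step 1 and put $v_3=0$. Then $h=h_2\,a(0,e_3)$, where
$$h_2(v_1,v_2;e_1,e_2)=E\big[D\,A\{\pi(v_1,e_1),\pi(v_2,e_2)\}\big].$$
Apply Lemma 1(ii), with $V$ and $R$ the direction and length of $(e_1,e_2)$, and with $\delta_1=|e_3|$. It follows that the measure $h_2\,de_1de_2$ is common for every $(v_1,v_2)$.

*Step 3: the shear.* Let $\xi=\int_0^\infty\nabla_xa(0,y)\,dy$. The shear $y\mapsto y+c^Tx$ changes $\xi$ to $\xi+a(0)c$, and leaves $h$, $h_2$ and $a(0,\cdot)$ unchanged. Shear each population so that $\xi=0$. Both still have mean zero.

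Define
$$A_k(x_1,x_2)=\iint y_1^k\,A\{(x_1,y_1),(x_2,y_2)\}\,dy_1dy_2 .$$
Taking $\psi$ in (A1) to be the indicator of $e_3>0$ shows that
$$E\Big\{D\,A_0(Lv_1,Lv_2)\int_{\eta^Tv_3}^\infty a(Lv_3,y)\,dy\Big\}$$
is common. The gradient of the inner integral at $v_3=0$ is $L^T\xi-a(0)\eta=-a(0)\eta$. We may differentiate under the expectation, since the derivative is bounded by a constant times $D(\|L\|+\|\eta\|)$. Therefore
$$E\{D\,\eta\,A_0(Lv_1,Lv_2)\}\quad\text{is common.} \tag{A2}$$

*Step 4: the conditional mean.* We have
$$\iint e_1h_2\,de_1de_2=E\{D\,A_1(Lv_1,Lv_2)\}-v_1^TE\{D\,\eta\,A_0(Lv_1,Lv_2)\}.$$
By Step 2 and (A2), the first term on the right is common. Lemma 2, with the matrix $\operatorname{diag}(L,L)$, shows that $A_1$ is common.

In the uncentred case, $A_1(x_1,x_2)=f_1(x_1)f_0(x_2)$, so $f_1$ is common. In the centred case, let $g$ be the difference between the two versions of $f_1$. Then
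$$\int\{g(x+x_1)f_0(x)-f_0(x+x_1)g(x)\}\,f_0(x+x_2)\,dx=0 .$$
Take the Fourier transform in $(x_1,x_2)$ at $(s,-s)$. Since $\int g=0$, this gives $\hat g(s)\hat f_0(-s)=0$. The function $\hat f_0$ is analytic and not identically zero, so again $g=0$.

*Step 5: higher conditional moments.* Let $k\geq2$, and suppose that $f_0,\ldots,f_{k-1}$ are common. Put $v_1=v_2=v$. The integral of $e_1(e_1-e_2)^{k-1}$ against $h_2$ is common, and it equals
$$E\Big\{D\iint(y_1-y^*-\eta^Tv)(y_1-y_2)^{k-1}f(x^*+Lv,y_1)\,f(x^*+Lv,y_2)\,dy_1dy_2\Big\}.$$

Expand the polynomial. One term is $E\{D\,(f_kf_0)(x^*+Lv)\}$. Every other term contains a product $f_lf_{l'}$ with $l,l'<k$, multiplied by $1$, $y^*$ or $\eta^Tv$. Given all the $x$'s, the conditional means of $y^*$ and $\eta$ are determined by $f_1/f_0$. These other terms are therefore common.

Let $g$ now be the difference between the two versions of $f_k$, and put $\Gamma(x)=E\{(gf_0)(x^*+x)\}$. We have shown that $E\{D\,\Gamma(Lv)\}=0$ for all $v$, so $\Gamma=0$ by Lemma 2. Hence $gf_0=0$, directly in the uncentred case and by Fourier transformation in the centred case. Since $g$ is analytic, $g=0$.

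Thus every $f_k$ is common. For each $x$, the function $f(x,\cdot)$ has exponential tails and is determined by its moments. The transformed populations coincide, as required. $\square$

*Proof of Theorem 3.* Let $r$ be the rank of $J$. We must show that identification holds exactly when $r\geq m+1$.

Suppose that $r=m$. Take the first $m-1$ scores to be standard normal. Take the last to be independent of them, and either normal or a symmetric mixture of two normals with equal variances. In both cases, given the earlier columns, $q_m$ is uniform on the two available unit vectors. So identification fails.

Suppose that $r\geq m+1$. After triangular maps, the components of both mixtures have covariance $I$. Let $M$ be $J$ times the $n\times m$ matrix of the component means drawn for the sample. Given $M$, the columns of $JZ$ are independent spherical normal vectors in the range of $J$. Hence the density of $Q$ with respect to the invariant measure is a product
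$$\prod_{j=1}^m p_j(q_j\mid q_1,\ldots,q_{j-1};M_j).$$
Here $M_j$ is the $j$th column of $M$. The $j$th factor is the density in Lemma 3 on the orthogonal complement of $q_1,\ldots,q_{j-1}$ within the range of $J$, with $\mu$ the projection of $M_j$.

We claim that these products are linearly independent for distinct $M$. The last complement has dimension $r-m+1\geq2$. For almost every $(q_1,\ldots,q_{m-1})$, the finitely many distinct values of $M_m$ have distinct projections onto it. By Lemma 3, any linear relation splits into one relation for each value of $M_m$, involving only the first $m-1$ factors. Induction on the number of columns proves the claim.

It follows that the law of $M$ is common. In the uncentred case, its first row has the mixing distribution, which is therefore common. In the centred case $n\geq3$, and the differences between the component means drawn have a common joint law. Lemma 1(i), applied to the exponentials of three of these means, identifies the mixing distribution up to translation. Its mean is zero, so it is common. $\square$

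*Proof of Theorem 4.* We prove the uncentred case using only that $Ezz^T=I$ and that linear hyperplanes have no mass. The centred case follows by applying it to $(1,z)\in\mathbb R^{m+1}$, whose Gram–Schmidt frame is $[n^{-1/2}1,Q]$.

*Step 1: removing the scales.* For a block $Y$ of at least $m$ rows of $Z$, write its Gram–Schmidt factorization as $Q(Y)T(Y)$, and let $\delta(Y)$ be the diagonal of $T(Y)$. A triangular map multiplies $\delta(Y)$ by its own diagonal. Ratios of these vectors between blocks are therefore invariant.

Apply Lemma 1(i) to three disjoint blocks of $m$ rows. For such a block, the law of $\delta(Y)$ is common up to a constant vector. By the Cauchy–Binet formula, $E\prod_{k\leq j}T_{kk}(Y)^2=m!/(m-j)!$ for every $j\leq m$ under both populations. So the constant vector is $(1,\ldots,1)$.

Now let $Y$ consist of the first $n-m$ rows, and use the last $m$ rows in Lemma 1(ii). This shows that the law of $Q(Y)\operatorname{diag}\delta(Y)$ is common. That matrix differs from $Y$ by a unit upper triangular factor on the right. Consequently, the minors of $Y$ formed from its first $j$ columns, for all $j$ and all choices of rows, have a common joint law.

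*Step 2: removing the shears.* In this step $z_j$ denotes the $j$th coordinate of an observation $z$. Let $b=(b_1,\ldots,b_{m-1})$ be further observations. Write $\Delta_j$ for the determinant of the first $j$ coordinates of $j$ vectors, with $\Delta_0=1$, and put
$$\ell_j(z,b)=\Delta_{j-1}(b_1,\ldots,b_{j-1})\,\Delta_j(b_1,\ldots,b_{j-1},z)=\Delta_{j-1}^2z_j+\sum_{k<j}c_{jk}(b)z_k .$$

The law of $\ell_j(z,b)$ is common, so it has all moments under $G$. By Fubini's theorem, we can fix $b$ with $\Delta_{j-1}\neq0$ so that all its moments in $z$ are finite. Induction on $j$ shows that $G$ has all moments.

Since $Ezz^T=I$, expansion of the determinants gives, under both populations,
$$E\{\ell_j(z,b)\mid z\}=(j-1)!\,z_j . \tag{A3}$$

For $\alpha\neq0$, let $j$ be its last nonzero coordinate, and obtain $\beta$ from $\alpha$ by lowering that coordinate by one. With $b'$ an independent copy of $b$, define
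$$P_\alpha=\ell_j(z,b')\prod_{k\leq j}\ell_k(z,b)^{\beta_k}.$$
This is a product of the minors of Step 1, and it uses at most $2m-1$ observations. So $EP_\alpha$ is common.

Suppose that some moment is not common, and let $Ez^\alpha$ be the first in the order $\prec$. Expand
$$\prod_{k\leq j}\ell_k(z,b)^{\beta_k}=\sum_{\gamma\preceq\beta}C_\gamma(b)z^\gamma,\qquad C_\beta=\prod_{k\leq j}\Delta_{k-1}^{2\beta_k}>0\quad\text{almost surely}.$$
Each $C_\gamma$ is a polynomial in the first $j$ coordinates of the $b_i$, of total degree at most $\alpha_j-1$ in their $j$th coordinates. Thus $EC_\gamma$ involves only moments that precede $\alpha$, and is common. By (A3),
$$EP_\alpha=(j-1)!\sum_{\gamma\preceq\beta}E(C_\gamma)\,E(z_jz^\gamma).$$
The terms with $\gamma\prec\beta$ are common, and $EC_\beta>0$. Hence $Ez^\alpha$ is common, a contradiction. $\square$

*Proof of Remark 3.* The vectors $\delta(Y)$ ignore column signs. So Step 1 of the preceding proof gives the joint law of the minors of $(m+1)(2m-1)$ rows, up to column signs. As before, $G$ has all moments.

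A sign change $\epsilon\in\{-1,1\}^m$ multiplies $P_\alpha$ by $\epsilon^\alpha$. Using disjoint sets of rows, we see that any product of at most $m+1$ numbers $EP_\alpha$ is common when their indices sum to zero modulo 2. In particular, each $(EP_\alpha)^2$ is common.

Among the indices with $EP_\alpha\neq0$, choose a basis of their span modulo 2. Change signs in $G$ so that the values agree on this basis. Every other such index is congruent to a sum of at most $m$ basis elements, so its value agrees too. The final argument of the preceding proof now applies. $\square$

*Proof of Theorem 5.* (a) Choose an integer $K$ with $2K+1>\rho$, and a multiple $N$ of 4 with $N>2Kn+2$. Let $p(\theta)$ be $\cos^{2K}\theta$ divided by its average over the circle. For $\varphi\in\{0,\pi/N\}$, let $\theta$ take each value $\varphi+2\pi k/N$, $k=1,\ldots,N$, with probability $p(\varphi+2\pi k/N)/N$.

The average over this grid of a trigonometric polynomial of degree below $N$ equals its average over the circle. Thus the probabilities sum to one, and $E\sin^2\theta=1/(2K+2)$. With $\varepsilon\sim N(0,I_2)$ independent of $\theta$, put
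$$w=R(\cos\theta,\sin\theta)^T+\sigma\varepsilon,\qquad R^2=\frac{(\rho-1)(K+1)}{K},\qquad \sigma^2=1-\frac{\rho-1}{2K}>0.$$
The law of $w$ is invariant under a sign change of either coordinate, and its covariance is $\operatorname{diag}(\rho,1)$.

Let scores $j$ and $j+1$ be the standardized coordinates of $w$, and let the others be independent standard normal variables. This defines two members of $\mathcal M$. The one with $\varphi=\pi/N$ has $N$ components. The one with $\varphi=0$ has $N-2$, because $p(\pm\pi/2)=0$. The example of Section 1 has $K=1$, $n=10$ and $N=24$.

For a sample of size $n$, and with $k_1=0$, the probability that $\theta_i-\theta_1=2\pi k_i/N$ modulo $2\pi$ for all $i$ is
$$N^{-n}\sum_{k=1}^N\prod_{i=1}^np\{\varphi+2\pi(k+k_i)/N\}.$$
The product has degree at most $2Kn<N$, so this probability does not depend on $\varphi$. Rotating the sample by $-\theta_1$ shows that the matrix of inner products of the $w$'s has the same law in both cases. Scores $j$ and $j+1$ contribute $\lambda_{j+1}$ times this matrix to $X^TX$. Hence $X^TX$ has the same law in both cases.

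Since $X$ has a density, almost surely the positive sample eigenvalues are simple and $\hat u_k^Tu_k\neq0$ for $k\leq m$. The matrix $X^TX$ then determines the eigenvalues, and the score vectors up to sign. The reflection $X\mapsto(I-2u_ku_k^T)X$ preserves the law of $X$, fixes $X^TX$, and reverses $\hat S_k$ alone. Given $X^TX$, the $m$ signs are therefore uniform under both populations. This proves (a).

(b) Choose $\kappa'\in(\kappa,1)$, and let $a_l=c\,l^{-1/\kappa'}$ with $c>0$ so small that $2\sum_la_l<1/n$. Following Ingham (1934), put
$$k(t)=\prod_{l\geq1}\left(\frac{\sin a_lt}{a_lt}\right)^2 .$$
This function is even and nonnegative, and its Fourier transform is supported inside $(-1/n,1/n)$. Each factor with $a_l|t|\geq2$ is at most $1/4$, so $k(t)=O\{\exp(-c'|t|^{\kappa'})\}$ for some $c'>0$.

For an integer $N>n$, let $t$ have density proportional to $k(t)p_\pm(t)$, where $p_\pm(t)=3+\cos t\pm\cos Nt$. The two densities are distinct and even. They have the same normalizing constant and variance, because $\hat k$ vanishes near $\pm N$. With $s_1=0$, the density of $(t_2-t_1,\ldots,t_n-t_1)$ at $(s_2,\ldots,s_n)$ is proportional to
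$$\int\prod_{i=1}^nk(t+s_i)\prod_{i=1}^np_\pm(t+s_i)\,dt .$$

The Fourier transform of the first product is supported inside $(-1,1)$. So only the constant Fourier coefficient of the second product contributes. Since $N>n$, each term of that coefficient contains the frequencies $N$ and $-N$ equally often. It therefore does not depend on the sign in $p_\pm$, and the differences have the same law in both cases.

Let all scores but the second be independent standardized uniform variables, independent of $t$. Let the second be the first multiplied by $t/(Et^2)^{1/2}$. This gives two distinct members of $\mathcal F$ with the required tails. Subtracting $t_1$ from every $t_i$ subtracts a multiple of the first column of $Z$ from the second, and leaves $Q$ unchanged. Hence the two populations give the same law of $Q$. $\square$
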